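# $Q_0$-MATRICES WITH BOUNDED FEASIBLE SETS: SOLUTION AND RECOGNITION BY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A square matrix $M$ is in the class $Q_0$ if the linear complementarity problem $Mx+q\geq 0$, $x\geq 0$, $x^T(Mx+q)=0$ is solvable for every $q$ for which it is feasible. This certainly holds when one linear programming objective solves the problem for all feasible $q$. We prove converses to this fact. If $M\in Q_0$ has order $n\geq2$ and its feasible sets are bounded, then every feasible problem is solved by $n-1$ nested linear programs. The first objective is fixed, and the later ones depend on $q$ only through the variables already forced to zero. For such procedures $n-1$ is best possible. Among rational matrices with bounded feasible sets, membership in $Q_0$ can be decided in polynomial time. These results need no nondegeneracy assumption. If all minors of $M$ are nonzero, then, with no boundedness assumption, $M$ is in $Q_0$ if and only if either the problem is solvable for every $q$ or one objective solves it for every feasible $q$.

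---

Mangasarian [12, Theorem 1] proved that whenever the linear complementarity problem

$$\text{LCP}\qquad Mx+q\geq 0,\quad x\geq 0,\quad x^T(Mx+q)=0 \tag{1}$$

has a solution, there are $r,s\geq0$ in $R^n$ for which the linear program

$$\text{LP}\qquad \text{Minimize } (r^T+s^TM)x\quad\text{subject to}\quad Mx+q\geq 0,\quad x\geq 0 \tag{2}$$

has optimal points, all of which solve the LCP. We then say that the objective *serves* $q$. By Theorem 2 of the same paper, $(r,s)$ serves a feasible $q$ provided that

$$MZ_1=Z_2+qc^T,\qquad r^TZ_1+s^TZ_2>0,\qquad c,r,s\geq0 \tag{3}$$

for some $Z_1,Z_2\in R^{n\times n}$ with nonpositive off-diagonal entries. When $c=0$, the case studied in [11] and [3], the vector $q$ drops out and one objective serves every feasible $q$. Such an $M$ is called a *hidden Z-matrix*.

Thus $M$ is in $Q_0$ when each feasible $q$ has an objective of its own, and it is hidden Z when they all share one. We ask when the first property forces the second. It does not always do so. Example 1 below is a counterexample from the class $Q$ of matrices for which every $q$ is solvable. We show that, in general position, all counterexamples lie in $Q$.

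Our main result, Theorem 1, concerns matrices whose feasible sets are bounded. It characterizes $Q_0$ in three ways: by a finite set of test vectors $q$, by a count of indices on the faces of the cone of feasible $q$, and by solvability through $n-1$ nested linear programs. Theorem 2 turns the proof into polynomial algorithms for recognition and for solution. Theorem 3 treats the class $R_0$ of matrices for which $x=0$ is the only solution when $q=0$. It splits every matrix in $R_0\cap Q_0$ into a $Q$-matrix and a matrix covered by Theorem 1. Theorem 4 gives conditions on the minors of $M$ under which one linear program is enough. Theorem 5 shows that, without such conditions, all $n-1$ programs may be needed.

Eaves [6] observed that $M\in Q_0$ exactly when the union of the complementary cones is convex. Finite characterizations were given for order less than four by Fredricksen, Watson and Murty [8], and for matrices with nonnegative principal minors by Aganagić and Cottle [1]. The closest earlier work known to us is the partial characterization of $Q_0$ obtained by Doverspike and Lemke [5] under nondegeneracy assumptions. We have not been able to consult that paper, and Theorem 4 may overlap with it. Theorems 1, 2 and 5 include the degenerate cases, where a single linear program can fail.

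Three ideas below have relatives elsewhere. Condition (c) of Theorem 1 is akin to the hypotheses of colorful covering theorems for polytopes, such as [9], which are proved topologically. Nested linear programs correspond to the recursively regular subdivisions of Jaume and Rote [10]. The merging step in Lemma 2 resembles the shrinking of cycles in Edmonds' branching algorithm [7]. For standard facts about linear programming we refer to [13].

Our notation is as follows. We put $w=Mx+q$ and $z=(x,w)\in R^{2n}$, and define

$$A=[-M\;\;I],\qquad L=\{z\mid Az=0\},\qquad X(q)=\{z\geq0\mid Az=q\},\qquad K=\{Az\mid z\geq0\}.$$

Thus $L$ has dimension $n$ and $K$ is the cone of feasible $q$. The variables $x_i,w_i$ form *pair* $i$, and their two columns in $A$ have *index* $i$. A *solution* is a point of $X(q)$ with a zero in every pair. The *support* of a subset of $R^{2n}$ is the set of variables that do not vanish identically on it. We write $e_i$ for the $i$-th unit vector, $e_J=\sum_{i\in J}e_i$, and $e$ for the vector of ones. Throughout, $n\geq2$.

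We call $M$ *bounded* if $L$ contains no nonzero nonnegative vector, that is, if every $X(q)$ is bounded. In that case Gordan's theorem gives a $y$ with $A^Ty>0$. Adding a multiple of $A^Ty$ to $d\in R^{2n}$ changes $d^Tz$ by a constant on $X(q)$. So we may always take $d=(r,s)\geq0$, and minimizing $d^Tz$ over $X(q)$ is then the LP (2).

Given objectives $d_1,d_2,\dots\in R^{2n}$, define

$$F_0=X(q),\qquad F_k=\text{the set of minimizers of } d_k^Tz \text{ over } F_{k-1}. \tag{4}$$

Each $F_k$ is a face of $X(q)$, so each step is an LP (2) with some variables fixed at zero. A bounded $M$ is *solvable in $t$ rounds* if there is a rule for choosing the objectives such that $d_1$ depends only on $M$, each later $d_k$ depends only on $M$ and the supports of $F_1,\dots,F_{k-1}$, and $F_t$ consists of solutions for every feasible $q$.

**Theorem 1** For a bounded matrix $M$ the following are equivalent.

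(a) $M\in Q_0$.

(b) The LCP is solvable for $q=(I-M)e_J$, for every $J\subseteq\{1,\dots,n\}$.

(c) Every face of $K$ of dimension $k$ contains columns of $A$ with at least $k$ different indices.

(d) $M$ is solvable in $n-1$ rounds.

The proof uses the following generalization of conditions (3). A *block* is a nonempty set $J\subseteq\{1,\dots,n\}$ together with a subspace $E_J\subseteq L$ such that

(B1) the vectors of $E_J$ vanish outside the pairs in $J$, and $\dim E_J=|J|-1$;

(B2) for each $h\in E_J$ there is an $i\in J$ such that both entries of $h$ in pair $i$ are nonnegative.

An *exit* of the block is a vector $g\in L\setminus E_J$ that is nonpositive outside the pairs in $J$.

Every singleton is a block with $E_J=\{0\}$. Conditions (3) with $c=0$ say that the singletons have exits on all of which $d=(r,s)$ is positive. These exits are the columns of $Z_1$ stacked on $Z_2$. When the chosen exits admit no such $d$, we shall merge blocks and try again.

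**Lemma 1** If a block $J$ has no exit, then $q=(I-M)e_J$ is feasible but has no solution, and (c) fails.

**Proof** The point $z^0=(e_J,e_J)$ lies in $X(q)$. Let $z\in X(q)$. The vector $z^0-z$ is in $L$ and is nonpositive outside $J$. It is not an exit, so it lies in $E_J$. By (B2) applied to $z-z^0$, both entries of some pair of $z$ are at least 1. Hence $z$ is not a solution.

The same argument shows that the support of $X(q)$ consists of the $2|J|$ variables of $J$. So the smallest face of $K$ containing $q$ contains their columns and no others. A linear relation among these columns is a vector of $L$ that vanishes outside $J$, and it too must lie in $E_J$. The face therefore has dimension $2|J|-\dim E_J=|J|+1$, but its columns have only $|J|$ indices. □

**Lemma 2** Let $M$ be bounded. Let $J_1,\dots,J_m$ be blocks that partition $\{1,\dots,n\}$, with subspaces $E_1,\dots,E_m$ and exits $g_1,\dots,g_m$. Put $E=E_1\oplus\dots\oplus E_m$. Then no $g_k$ lies in $E$, and one of the following holds.

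(i) Some $d$ orthogonal to $E$ satisfies $d^Tg_k>0$ for all $k$.

(ii) For some $C\subseteq\{1,\dots,m\}$ with $|C|\geq2$, the set $J=\bigcup_{k\in C}J_k$ is a block with subspace

$$E_J=\sum_{k\in C}\big(E_k+\operatorname{span}\{g_k\}\big), \tag{5}$$

and any $|C|-1$ of the vectors $g_k$, $k\in C$, are linearly independent modulo $E$.

**Proof** Consider any relation

$$\sum_{k\in C}u_kg_k\in E,\qquad C\neq\emptyset,\qquad u_k>0. \tag{6}$$

Let $l\notin C$. The part of this sum on $J_l$, extended by zeros, is a nonpositive vector of $E_l\subseteq L$. It is zero because $M$ is bounded. Each term of the sum is nonpositive on $J_l$, so each term vanishes there. Hence the $g_k$, $k\in C$, vanish outside $J=\bigcup_{k\in C}J_k$, and the sum lies in $\sum_{k\in C}E_k$. If $C=\{k\}$, this gives $g_k\in E_k$, which is false. So $|C|\geq2$, and no $g_k$ lies in $E$.

Suppose that (i) fails. By Gordan's theorem, zero is a convex combination of the $g_k$ modulo $E$. Choose such a combination (6) with $C$ minimal. Its vectors are affinely independent modulo $E$, so (6) is the only linear relation among them modulo $E$, up to a factor. This proves the independence assertion. It also gives

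$$\dim E_J=\sum_{k\in C}(|J_k|-1)+|C|-1=|J|-1,$$

so (B1) holds.

To prove (B2), write $h\in E_J$ as $\sum_{k\in C}(h_k+t_kg_k)$ with $h_k\in E_k$. Let $\theta=\max_k t_k/u_k$. By (6) we may replace each $t_k$ by $t_k-\theta u_k$, after changing the $h_k$. We may therefore assume that all $t_k\leq0$ and that $t_l=0$ for some $l\in C$. Then $h\geq h_l$ on $J_l$, and (B2) for $J_l$ supplies the required pair. □

**Proof of Theorem 1** Clearly (d) implies (a). Also (a) implies (b), because the vectors in (b) are feasible. Under (a), a face of $K$ is the union of finitely many cones, each generated by columns that lie in the face and have distinct indices. One of these cones has the dimension of the face, so (a) implies (c).

Now assume (b) or (c). By Lemma 1 every block has an exit. We deduce (d).

(Construction) Start with the partition into singletons. Choose an exit for each block and apply Lemma 2. If (i) holds, stop. Otherwise replace the blocks $J_k$, $k\in C$, by the block $J$ of (ii), choose an exit for $J$, and repeat. We call the replaced blocks the *children* of $J$, and we record the exits they had in (5). There are at most $n-1$ merges.

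In one situation we choose the exit more carefully. Suppose that the partition consists of a block $J_1$ of size $n-1$ and a singleton $J_2$. Then $E=E_1$ and $L/E$ is a plane. Modulo $E$, the exits of $J_1$ are the nonzero solutions of two homogeneous weak linear inequalities in this plane. The solution set of two such inequalities is never contained in a single ray. Since $g_2\notin E$, we can choose $g_1$ so that it is not a negative multiple of $g_2$ modulo $E$. Then (i) holds and the construction stops.

Give singletons height 0, and give a merged block height one more than the greatest height of its children. A block $J$ has height at most $|J|-1$. By the preceding paragraph, a block of size $n$ has no child of size $n-1$. So all heights are at most $n-2$.

(Solution) Let $q$ be feasible. After each round we shall have a face $F$ and a partition into blocks, with $E$ the sum of their subspaces, such that

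$$z\in F,\quad h\in E,\quad z+h\geq0\quad\Longrightarrow\quad z+h\in F, \tag{7}$$

$$\text{each block has a variable that vanishes on all of } F. \tag{8}$$

For the first round take the final partition of the construction, and let $d_1$ be the vector given by (i). Property (7) holds for $F_1$ because $d_1$ is orthogonal to $E$. If (8) failed for a block with exit $g$, then by convexity some $z\in F_1$ would be positive in all variables of that block. For small $\varepsilon>0$ the point $z-\varepsilon g$ would be feasible and have smaller cost. So (8) holds.

Now suppose that (7) and (8) hold for $F$. For each block that is not a singleton, mark one child containing a variable that vanishes on $F$. Refine the partition by replacing each such block by its children, and let $E'\subseteq E$ be the new sum of subspaces.

By (5), the recorded exits of the unmarked children lie in $E$. They are linearly independent modulo $E'$, by Lemma 2(ii) and because different parents involve disjoint variables. Choose $d$ orthogonal to $E'$ with $d^Tg=1$ for each of these exits $g$. This choice depends only on $M$ and the markings made so far. Let $F'$ be the set of minimizers of $d^Tz$ over $F$.

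Property (7) passes to $F'$ and $E'$. Property (8) is inherited by the marked children and by the old singletons. If it failed for an unmarked child with exit $g$, then $z-\varepsilon g\geq0$ for some $z\in F'$ and $\varepsilon>0$. By (7) this point lies in $F$, and its cost is smaller than that of $z$. So (8) holds for $F'$.

After at most $n-2$ refinements every block is a singleton. Then (8) says that the current face consists of solutions. □

Boundedness alone does not make the LCP easy. As in Chung's proof of NP-completeness [2], the system

$$w_i=1-x_i\ \ (i\leq m),\qquad w_{m+1}=\sum_{i\leq m}a_ix_i-b-x_{m+1},\qquad w_{m+2}=b-\sum_{i\leq m}a_ix_i-x_{m+2}$$

has a bounded matrix and encodes the subset sum problem. In contrast, one can decide efficiently whether *all* feasible right-hand sides are solvable.

**Theorem 2** There is a polynomial time algorithm which, given a bounded rational matrix $M$, either establishes that $M\in Q_0$ or finds a set $J$ such that the feasible vector $q=(I-M)e_J$ has no solution. In the first case the LCP can be solved in polynomial time for every feasible rational $q$.

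**Proof** Run the construction above. If it meets a block with no exit, Lemma 1 applies. Otherwise it ends in case (i), and the proof of Theorem 1 shows that (d) holds.

To look for an exit of $J$, let $v$ run through a basis of $E_J^\perp$ and the negatives of its members. For each $v$, test by linear programming whether some $g\in L$ is nonpositive outside $J$ and satisfies $v^Tg=1$. An exit exists exactly when one of these tests succeeds.

We must prevent the sizes of the numbers from growing from one merge to the next. Having found $g$, replace it by a vertex of

$$\{g'\in L\mid v^Tg'=1,\quad g'_\nu\geq0 \text{ where } g_\nu>0,\quad g'_\nu\leq0\text{ elsewhere}\}.$$

This vertex is again an exit, and it lies on an extreme ray of the intersection of $L$ with an orthant. Scale it so that its largest absolute entry is 1. By Cramer's rule its entries are then, up to sign, quotients of minors of $A$. So every $E_J$ is spanned by vectors whose size is bounded by a fixed polynomial in the size of $M$.

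The alternative in Lemma 2 is decided by linear programming, and a basic solution gives a minimal $C$. The special choice in the plane $L/E$ is made at most once. Finally, each round requires solving a linear system for $d$, solving a linear program, and finding the support of its optimal face. All these steps take polynomial time. □

We next show that, within $R_0$, bounded matrices account for the whole difference between $Q_0$ and $Q$.

**Theorem 3** A matrix $M\in R_0$ is in $Q_0$ if and only if the indices can be split into sets $\alpha$ and $\beta$, one of them possibly empty, such that

$$M=\begin{pmatrix}M_{\alpha\alpha}&M_{\alpha\beta}\\0&M_{\beta\beta}\end{pmatrix},\qquad M_{\alpha\alpha}\in Q,\qquad M_{\beta\beta}\text{ is bounded and in }Q_0 .$$

In particular, an irreducible matrix in $R_0\cap Q_0$ is either in $Q$, or is bounded and solvable in $n-1$ rounds.

**Proof** (Sufficiency) If $q$ is feasible for $M$, then $q_\beta$ is feasible for $M_{\beta\beta}$. Solve that problem for $x_\beta$. Then solve the problem with matrix $M_{\alpha\alpha}$ and vector $q_\alpha+M_{\alpha\beta}x_\beta$.

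(Necessity) Let $\bar z$ be a nonnegative vector of $L$ whose support $S$ is largest, and let $\Lambda$ be the span of the corresponding columns of $A$. Any $q\in\Lambda$ equals $A\zeta$ for some $\zeta$ supported in $S$. It is feasible, because $\zeta+t\bar z\geq0$ for large $t$. Moreover every $z\in X(q)$ is supported in $S$, because $z-\zeta+t\bar z$ is a nonnegative vector of $L$ for large $t$. So every $q\in\Lambda$ has a solution supported in $S$.

Suppose that $S$ contains exactly one variable of some pair. Take for $q$ the negative of its column, and add 1 to that variable in a solution for $q$. The result is a nonzero solution for $q=0$, contrary to $M\in R_0$. Hence $S$ consists of whole pairs. Let $\alpha$ be the set of their indices and $\beta$ its complement.

The subspace $\Lambda$ is covered by finitely many cones with at most $|\alpha|$ generators, and it contains $e_i$ for each $i\in\alpha$. It is therefore the span of these unit vectors. This gives $M_{\beta\alpha}=0$ and $M_{\alpha\alpha}\in Q$.

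If $x_\beta\geq0$ and $M_{\beta\beta}x_\beta\geq0$, put $x_\alpha=0$. Then $(x,Mx)+t\bar z\geq0$ for large $t$, and the choice of $S$ forces $x_\beta=0$. So $M_{\beta\beta}$ is bounded. Lastly, a feasible $q_\beta$ extends to a feasible $q$ by taking $q_\alpha$ large, and a solution for $q$ restricts to one for $q_\beta$. So $M_{\beta\beta}\in Q_0$. □

We now return to a single objective. An *almost principal* minor of $M$ is one with rows $B\cup\{j\}$ and columns $B\cup\{i\}$, where $i\neq j$ and $i,j\notin B$. The set $B$ may be empty.

**Theorem 4** Suppose that all almost principal minors of $M$ are nonzero.

(a) If $M$ is bounded, the following are equivalent: $M\in Q_0$; the LCP is solvable when $q$ is any of the $n$ columns of $I-M$; $M$ is hidden Z.

(b) If $M\in R_0$, then $M\in Q_0$ if and only if $M\in Q$ or $M$ is hidden Z.

In particular, (b) applies to every matrix all of whose minors are nonzero.

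**Proof** A hidden Z-matrix is in $Q_0$ by [12, Theorem 2], and the columns of $I-M$ are feasible. For (a) it remains to assume that these columns have solutions and to derive (3) with $c=0$.

Fix $i$, let $z$ be a solution for $q=(I-M)e_i$, and put $g=(e_i,e_i)-z$. This is a nonzero vector of $L$. In each pair $j\neq i$ it is nonpositive and has a zero entry. Select one such zero from each of these pairs, and call the set of selected variables $N$.

For $j\neq i$, let $N_j$ consist of $N$ and the other variable of pair $j$. Let $B$ be the set of $l\neq i,j$ with $w_l\in N$. If $(x,Mx)$ vanishes on $N_j$, then $x$ is supported in $B\cup\{i\}$ and $Mx$ vanishes on $B\cup\{j\}$. The assumption on minors gives $x=0$. So restriction to $N_j$ is an isomorphism from $L$ onto $R^n$.

This has two consequences. First, $g$ is negative in every unselected variable outside pair $i$. Second, some $h\in L$ equals $-1$ on $N$. For small $\varepsilon>0$ the vector $g+\varepsilon h$ is then negative everywhere outside pair $i$.

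Thus, for each $i$, the vectors of $L$ that are negative outside pair $i$ form a nonempty open subset of $L$. We can choose one vector $g_i$ from each of these sets so that $g_1,\dots,g_n$ are linearly independent. Take $d$ with $d^Tg_i=1$ for all $i$. Since $M$ is bounded, we may assume that $d=(r,s)\geq0$. Let the $i$-th columns of $Z_1$ and $Z_2$ be the $x$-part and the $w$-part of $g_i$. Then (3) holds with $c=0$.

For (b), the off-diagonal entries of $M$ are almost principal minors, so $M$ is irreducible. If $M\in Q_0$ and $M\notin Q$, then $M$ is bounded by Theorem 3, and (a) applies. The converse is clear. The last assertion holds because a matrix with nonzero principal minors is in $R_0$. □

**Remark 1** If one objective $d=(r,s)\geq0$ serves every feasible $q$, then $M$ is hidden Z. Indeed, $(e_i,e_i)$ is feasible but not optimal for $q=(I-M)e_i$. Subtracting an optimal point from it gives an exit $g_i$ of $\{i\}$ with $d^Tg_i>0$. So in each of the following examples no single objective exists. They show that Theorem 4(b) fails if we omit the alternative $M\in Q$, the assumption $M\in R_0$, or the assumption on minors. We write $p=r+M^Ts$, so that (3) with $c=0$ requires $p^TZ_1>0$.

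**Example 1** Let

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

This matrix is positive, and hence is in $Q\cap R_0$ [4]. Here $p\geq0$. The first column $x$ of $Z_1$ must satisfy $x_2\leq0$, $2x_1+x_2\leq0$ and $p^Tx>0$. These force $x_1>0$ and $p_1>2p_2$. The second column likewise forces $p_2>2p_1$. So $M$ is not hidden Z.

**Example 2** Let

$$M=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The feasible $q$ are those with $q_2\geq0$. They are solved by $x=0$ if $q_1\geq0$ and by $x=(q_2,-q_1)$ otherwise. So $M$ is in $Q_0$ but not in $Q$. Here $p_2\geq0$. The first column of $Z_1$ has $x_1\geq0\geq x_2$, which forces $p_1>0$. The second column is nonpositive, which forces $p_1<0$. So $M$ is not hidden Z.

**Example 3** Let

$$M=\begin{pmatrix}1&1&-2&-2&-2\\-2&1&1&-2&-2\\-2&-2&1&1&-2\\-2&-2&-2&1&1\\1&-2&-2&-2&1\end{pmatrix}=3G-2ee^T,$$

where $(Gx)_j=x_j+x_{j+1}$, with indices taken modulo 5. The matrix is bounded because $e^TM=-4e^T$. In particular it is not in $Q$.

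All principal minors of $M$ are nonzero. For a proper subset $B$ we have $\det G_{BB}=1$, so $\det M_{BB}=3^{|B|}(1-2k/3)$ with $k=e^TG_{BB}^{-1}e$ an integer. The eigenvalues of $M$ itself are $-4$ and $3(1+\omega)$, where $\omega$ runs over the fifth roots of unity other than 1.

The vectors $g_i=(x,Mx)$ with $x=e_i-e_{i-1}$ are exits of the singletons, since $Mx=3(e_i-e_{i-2})$. Their sum is zero and any four are independent. The five singletons therefore merge into one block, whose subspace is given by $e^Tx=0$ and which has the exit $(e,Me)$. So $M$ is in $Q_0$ and is solvable in two rounds.

One round is not enough. For $w=Mx$ we have

$$w_4+3(x_1+x_2+x_3)=e^Tx,\qquad w_2+w_4+3x_1=-e^Tx .$$

If $x$ is the fifth column of $Z_1$, every term on the left sides is nonpositive, so every term is zero. Hence $x$ is a nonnegative multiple of $e_5-e_4$, and $p_5>p_4$. By cyclic symmetry $p_i>p_{i-1}$ for all $i$, which is impossible.

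Our last result shows that the number of rounds in Theorem 1 is exact.

**Theorem 5** For every $n\geq3$ there is a bounded matrix of order $n$ in $Q_0$ that is not solvable in $n-2$ rounds.

**Proof** Let $f_0,\dots,f_{n-1}$ be the unit vectors of $R^n$, and put $f_j=0$ for $j<0$. Define

$$a_k=f_{k-1}+f_{k-3}\ \ (1\leq k\leq n),\qquad b_k=f_k\ \ (1\leq k<n),\qquad b_n=a_n .$$

The matrix $U=[a_1\cdots a_n]$ is unit triangular. Let $M=-U^{-1}[b_1\cdots b_n]$. After multiplying $Az=q$ by $U$, we may regard $a_k$ as the column of $w_k$ and $b_k$ as the column of $x_k$. We identify variables with their columns.

All columns are nonnegative and nonzero, and every unit vector is among them. So $M$ is bounded and $K$ is the nonnegative orthant. Consider the face spanned by the $f_j$ with $j\in Y$. It contains $b_j$ for each $j\in Y\setminus\{0\}$. If $0\in Y$, it also contains $a_m$, where $m$ is the least positive integer not in $Y$. So condition (c) of Theorem 1 holds and $M\in Q_0$.

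Put $T_k=\{a_1,\dots,a_k,b_1,\dots,b_{k-1}\}$. For $k<n$ these are all the columns in the span of $f_0,\dots,f_{k-1}$. For a set $S$ of columns, let $K_S$ be the cone they generate, and let $X_S(q)$ be the set of points of $X(q)$ supported in $S$. The relative interior $\operatorname{ri}K_S$ consists of the combinations of these columns with all coefficients positive.

Suppose that some rule succeeds in $n-2$ rounds. We prove the following for $t=0,\dots,n-2$.

(∗) There is a set $S\supseteq T_{n-t}$ such that all $q\in\operatorname{ri}K_S$ produce the same supports in the first $t$ rounds and have $F_t=X_S(q)$.

For $t=n-2$ this is a contradiction. Indeed $T_2$ contains $a_1$ and $b_1$, so $F_{n-2}$ has a point with $x_1>0$ and $w_1>0$.

For $t=0$ let $S$ be the set of all columns. Now assume (∗) for some $t\leq n-3$, and put $k=n-t$. The next objective $d$ is the same for all $q\in\operatorname{ri}K_S$, and for each such $q$ some minimizer of $d^Tz$ over $X_S(q)$ is a solution. This extends to every $q\in K_S$ by taking limits, because $M$ is bounded and the optimal value is continuous on $K_S$.

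By subtracting a vector of the form $A^Ty$ from $d$, we may assume that the basis columns $a_1,b_1,\dots,b_{n-1}$ have cost zero. Let $\gamma_j$ be the cost of $a_j$. We claim that $\gamma_j=0$ for all $j\leq k-1$. This holds for $j=1$. Let $2\leq j\leq k-1$, and assume it for smaller indices.

First take $q=a_j+b_j=f_j+f_{j-1}+f_{j-3}$. It has a representation in $X_S(q)$ of cost $\gamma_j$. No nonnegative representation of $q$ uses $a_{j+1}=f_j+f_{j-2}$, any later $a_l$, or $b_n$. So every solution uses $b_j$, omits $a_j$, and has cost zero. Since some solution is optimal, $\gamma_j\geq0$.

Next take for $q$ a positive combination of $f_0,\dots,f_{j-1}$ that is not in the span of fewer than $j$ columns. It has a representation in $X_S(q)$ of cost zero. Every solution uses $j$ columns of $T_j$ with distinct indices, and hence uses $a_j$. Its cost is $\gamma_jw_j$ with $w_j>0$. So $\gamma_j\leq0$, and the claim follows.

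Let $q^0$ be the sum of the columns in $T_{k-1}$. The set $X_S(q^0)$ has support $T_{k-1}$, and by the claim all its points are optimal. So every optimal dual solution of this program has zero reduced costs on $T_{k-1}$.

Choose $q\in\operatorname{ri}K_S$ so close to $q^0$ that every optimal dual solution for $q$ is also optimal for $q^0$. This is possible because the dual polyhedron has finitely many faces, and each face is optimal for a closed set of right-hand sides. Take a strictly complementary optimal pair for $q$. Let $S'\subseteq S$ be the support of its primal member, which is also the set of columns of $S$ with zero reduced cost. Then $S'\supseteq T_{k-1}$.

For every $q'\in\operatorname{ri}K_{S'}$, the same dual solution shows that the set of minimizers over $X_S(q')$ is $X_{S'}(q')$, whose support is $S'$. The cone $K_{S'}\subseteq K_S$ contains the point $q$ of $\operatorname{ri}K_S$, so $\operatorname{ri}K_{S'}\subseteq\operatorname{ri}K_S$. All these $q'$ therefore also produce the same supports in the first $t$ rounds. This proves (∗) for $t+1$ with the set $S'$. □
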